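# Transfer Learning for High-dimensional Quantile Regression with Small and Precise Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under residual shift, a source study can be much smaller than the target and yet much more precise. We determine how much such a study contributes to an $s$-sparse quantile regression in dimension $p$, when its coefficients lie within $\ell_1$-distance $h$ of the target's. In a source of size $n$, this parameter shift acts as additional noise of scale $h\sqrt{1\wedge(\log p)/n}$. The minimax error is then a familiar bias term plus the root of one explicit equation, in which precision enters logarithmically and the $s$ most precise observations do not enter. The bounds allow arbitrary source sizes and residual scales, and they match up to constants when the effectively most precise study has at least $2s$ observations. We assume anti-concentrated covariates, regular residual quantiles, $s\le p^{1-\gamma}$ and at least $s\log p$ target observations. Unless $h$ is small, only boundedly many sources may be less informative than the target. Two effects follow: a small source can amplify its parameter shift by a power of $p$, and two studies with the same minimax rate can have a strictly faster rate together. Our estimator uses exhaustive search.

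*Keywords:* Knowledge transfer; Quantile regression; Residual shift; Parameter shift; Minimax rate.

## 1 Introduction

Accurate measurements are expensive, so the most precise study available to an analyst is often the smallest. We study how such data improve the estimation of a conditional quantile. Suppose that a target study $k=0$ and sources $k=1,\dots,K$ supply independent observations, identically distributed within each study, with
$$
y_i^{(k)}=(x_i^{(k)})^\top w^{(k)}+\epsilon_i^{(k)},\qquad \mathbb P(\epsilon_i^{(k)}\le0\mid x_i^{(k)})=\tau,\qquad i=1,\dots,n_k. \tag{1}
$$
The parameter $\beta=w^{(0)}\in\mathbb R^p$ is $s$-sparse, and each contrast $\delta^{(k)}=w^{(k)}-\beta$ satisfies $\|\delta^{(k)}\|_1\le h$. Write $f_k$ for the size of the conditional density of $\epsilon^{(k)}$ at zero, called the $\tau$-th density.

**Size against precision.** Bai, Zhang, Yang and Zhu (2024) drew attention to residual shift in model (1). Their transferable set admits a source when its contrast is small and its product $n_kf_k$ is large. Under this rule, precision can make up for any shortage of observations, and they single out a noiseless source as an ideal case. Their theory assumes uniformly bounded densities, however, so it does not reach that case. This leads to our question:

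> *How much is a small but very precise source worth, and how much of that value survives a parameter shift?*

Minimax lower bounds for sparse transfer learning were given by Li, Cai and Li (2022), Tian and Feng (2023) and Bai et al. (2024). In all of them, parameter shift contributes at most $h$ to the $\ell_2$-error. Other procedures for quantile regression include those of Zhang and Zhu (2022), Huang, Wang and Wu (2022) and Xing, Wang and Xu (2026).

The closest work on small, precise samples lies outside transfer learning. For one Gaussian sample, Verzelen (2012) showed that the risk grows exponentially in $s\log(p/s)/n$. His upper and lower bounds have different constants in the exponent. Reeves, Xu and Zadik (2019) found a sharp threshold for binary signals. Chaabouni and Gamarnik (2026) gave sufficient conditions, involving sums of logarithms, for recovering a binary signal from data of mixed quality. It is also classical that $s+1$ noiseless Gaussian measurements identify a fixed sparse vector (Baron et al., 2009). None of these results allows the coefficients to differ between studies.

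An example shows why such differences matter. Take $s\le p^{1/4}$ and one source with $2s$ observations and negligible noise. If $h=0$, the source essentially determines $\beta$. For small $h>0$, the lower bounds above suggest an error of order $h$. We show that the minimax error is instead of order
$$
h\cdot\frac ps\sqrt{1\wedge\frac{\log p}{s}}\ \ge\ h\sqrt p ,
$$
and that the lower bound already holds when both studies have standard Gaussian covariates.

We make three contributions, under the conditions of Section 2. First, we construct an estimator whose error bound covers every profile of source sizes and densities and permits heavy tails and covariate shift. Second, we prove a lower bound of the same form. The two bounds differ only by multiplicative constants and a constant factor in $p$, and they give the minimax rate whenever the effectively most precise study has at least $2s$ observations. The main new device is a self-similar prior on the $\ell_1$-ball, under which a contrast imitates noise at all resolutions. Third, for a single source we adapt to unknown $f_1$ and $h$, up to an exponentially small remainder.

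Section 2 presents the method and the bounds, Section 3 treats adaptation, and Section 4 discusses limitations. All proofs are in Section 5.

## 2 Transfer Learning with Small and Precise Sources

Write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_1$ for the unit $\ell_1$-ball, and $N=\sum_{k=0}^K n_k$. Fix $\tau,\gamma\in(0,1)$, an error probability $\alpha\in(0,1/2)$, and a regularity constant $\kappa\ge\kappa_0(\tau)\ge1$, where $\kappa_0(\tau)$ is large enough to admit Gaussian models below. Constants, including those in $\lesssim$ and $\asymp$, depend only on these four numbers. Throughout, $p$ exceeds a sufficiently large constant and
$$
1\le s\le p^{1-\gamma},\qquad n_0\ge s\log p. \tag{2}
$$
Define
$$
\lambda=\frac1{f_0}\sqrt{\frac{\log p}{n_0}},\qquad B=h\wedge\sqrt{h\lambda}\wedge\sqrt s\,\lambda .
$$
Here $\sqrt s\lambda$ is the target-only rate, and $B$ is the bias term of Li, Cai and Li (2022).

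### 2.1 Methodology

**Parameter Shift.** At resolution $t$, the ball $h\mathbb B_1$ has metric entropy at most of order $h^2t^{-2}\log p$. Matching this entropy with the sample size motivates the *effective scales*
$$
\sigma_0=\frac1{f_0},\qquad \sigma_k=\frac1{f_k}\vee\rho_k,\qquad \rho_k=h\sqrt{1\wedge\frac{\log p}{n_k}}\quad(k\ge1). \tag{3}
$$
For small sources, $\rho_k$ has the order of the Gelfand width of $h\mathbb B_1$ (Garnaev and Gluskin, 1984). A related conversion of noise into an $\ell_1$-small vector underlies the quotient property in compressed sensing (Wojtaszczyk, 2010). There the vector may depend on the design, whereas our contrasts are fixed before the design is drawn.

**Residual Shift.** Give every observation the effective scale of its study, and order these numbers as $\sigma_{(1)}\le\dots\le\sigma_{(N)}$. Let
$$
\Psi(r)=\frac12\sum_{i=s+1}^N\log\Big(1+\frac{r^2}{\sigma_{(i)}^2}\Big),
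$$
and define $r(a)$ as the positive solution of
$$
\Psi(r)=s\{\log(p/s)+a\}. \tag{4}
$$
Informally, the best $s$ observations are spent on the values of the nonzero coefficients, and the others must locate the support. We call a source *weak* if $n_k/\sigma_k^2<n_0/\sigma_0^2$.

The estimator uses precise studies to make a list of candidates and the remaining studies to choose from it. The choice is made by pairwise tests, following the approach of Le Cam and Birgé (see Birgé, 2006). For an observation $(x,y)$, put
$$
g(u,v)=\operatorname{sgn}\{x^\top(v-u)\}\,\big[\tau-\mathbb I\{y\le x^\top(u+v)/2\}\big].
$$
This statistic is antisymmetric in $(u,v)$, and negative values favour $u$.

**Algorithm 1.** The constants $a,M,C_1,A,A'$ are chosen in Section 5.2. Set $r=M\{r(a)+B\}$. If $h>r\ge\sqrt s\lambda$, discard all sources and restart with $K=0$ and $h=0$.

1. *Split.* Call study $k$ *precise* if $\sigma_k\le r$ and *coarse* otherwise. Let $m$ be the total size of the precise studies. If $h>r$, discard the weak coarse sources and hold out $\lfloor n_0/2\rfloor$ target observations.

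2. *Discretize.* Put $\eta=\sigma_{(s+1)}\wedge r$. Let $\mathcal N_0=\{0\}$, and for each remaining source let $\mathcal N_k\subset h\mathbb B_1$ be a smallest $(\sigma_k\wedge r)$-net of $h\mathbb B_1$. A candidate is $\theta=(b,(d_k))$, where $b\in(\eta/\sqrt s)\mathbb Z^p$ is $s$-sparse and $d_k\in\mathcal N_k$. Write $w_k(\theta)=b+d_k$.

3. *Screen.* If $m>s$, keep only the candidates satisfying
$$
\sum_{k\text{ precise}}\sum_i\log\Big(1+\frac{|y_i^{(k)}-(x_i^{(k)})^\top w_k(\theta)|}{\sigma_k\vee\eta}\Big)\le C_1m .
$$

4. *Compare.* Using the remaining coarse observations, set
$$
T(\theta,\theta')=\sum_k f_k\sum_i g_i^{(k)}\big(w_k(\theta),w_k(\theta')\big).
$$
Let $\Delta(u)$ be the Euclidean distance from $u$ to $2h\mathbb B_1$. Select a survivor $\hat\theta$ such that $T(\hat\theta,\theta')<0$ for every survivor $\theta'$ with $\Delta(b'-\hat b)>Ar$.

5. *Correct.* If $h\le r$, return $\hat\beta=\hat b$. Otherwise take a smallest $r$-net of $\hat b+2h\mathbb B_1$. Return a net point $\hat\beta$ such that $\sum_i g_i(\hat\beta,v)<0$ on the held-out data for every net point $v$ with $\|v-\hat\beta\|>A'r$.

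Ties are broken by a fixed enumeration. If a selection is impossible, the output is zero.

### 2.2 Theory on Estimation Error

**Condition 1.** For every study, unit vector $u$ and $t>0$, we have $\mathbb E|u^\top x^{(k)}|\le\kappa$ and $\mathbb P(|u^\top x^{(k)}|\le t)\le\kappa t$.

**Condition 2.** For every study there is $\bar f_k\ge f_k$ such that $\mathbb E\log(1+\bar f_k|\epsilon^{(k)}|)\le\kappa$, and the conditional distribution function $F_k$ of $\bar f_k\epsilon^{(k)}$ satisfies
$$
\kappa^{-1}(|t|\wedge1)\le|F_k(t\mid x)-\tau|\le\kappa|t|\qquad\text{for all }t,x.
$$

**Condition 3.** Either $h\le\lambda$, or at most $\kappa$ sources are weak.

Condition 1 covers centred Gaussian designs with eigenvalues bounded away from zero and infinity, but it excludes discrete designs. Condition 2 covers normal, $t$ and Cauchy errors of any scale, with bounded heteroscedasticity within each study. Condition 3 plays the role of a transferable set, and it is automatic when $K\le\kappa$.

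Let $\mathcal P$ be the class of models (1) that satisfy $\|\beta\|_0\le s$, $\max_k\|\delta^{(k)}\|_1\le h$ and Conditions 1–2.

**Theorem 1.** *Assume (2) and Condition 3. There are constants $a,C>0$ such that Algorithm 1 satisfies*
$$
\inf_{\mathbb P\in\mathcal P}\mathbb P\big[\|\hat\beta-\beta\|\le C\{r(a)+B\}\big]\ge1-\alpha .
$$

**Theorem 2.** *Assume (2) and Condition 3. There are constants $a,c>0$ such that every estimator $\tilde\beta$ satisfies*
$$
\sup_{\mathbb P\in\mathcal P}\mathbb P\big[\|\tilde\beta-\beta\|\ge c\{r(-a)+B\}\big]\ge1-\alpha .
$$
*This holds even when all covariates are $\mathcal N(0,I_p)$ and all errors have known Gaussian laws.*

Changing $a$ in (4) amounts to multiplying $p$ by a constant. Under a mild condition this does not affect the rate.

**Corollary 1.** *Assume (2), Condition 3 and $\sigma_{(2s)}\le\kappa\sigma_{(s+1)}$. The last inequality holds whenever a study of smallest effective scale has at least $2s$ observations. Then the minimax rate is $r(0)+B$. If every $n_k\ge s\log p$, this rate is of order*
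$$
\sqrt{\frac{s\log p}{\sum_{k=0}^K n_kf_k^2}}+B.
$$

Large studies therefore contribute $n_kf_k^2$. A small source behaves differently.

**Corollary 2.** *Assume (2), $K=1$ and $2s\le n_1\le s\log p$. Put*
$$
R=\Big(\frac1{f_1}\vee h\sqrt{1\wedge\frac{\log p}{n_1}}\Big)\Big(\frac ps\Big)^{s/(n_1-s)} .
$$
*For all $f_0,f_1>0$ and $h\ge0$, the minimax rate is of order*
$$
\left[\frac1{n_0f_0^2}\min\Big\{s\log p,\ n_1\log\Big(1+\frac{n_0f_0^2R^2}{n_1}\Big)\Big\}\right]^{1/2}+B. \tag{5}
$$

We interpret these results for each type of shift.

- **(Parameter Shift)** Raising $f_1$ beyond $1/\rho_1$ does not improve the rate. Suppose $f_1\ge1/\rho_1$, $n_1=2s$ and $s\le p^{1/4}$. If $R^2\le s/(n_0f_0^2)$, then (5) is of order $R\gtrsim h\sqrt p$, which is the example in Section 1. If $h\ge\lambda p^{-1/4}$, then $n_0f_0^2R^2/n_1\gtrsim\sqrt p$ and (5) is the target-only rate. Thus a contrast polynomially smaller than $\lambda$ can erase the benefit of an arbitrarily precise source.

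- **(Residual Shift)** A single source with $n_1\le s$ never improves the rate. Indeed, $\Psi(r)\le n_0f_0^2r^2/2$ in that case, and Theorem 2 applies. In contrast, take $h=0$, $n_1=2s$ and $R=\sqrt s\lambda$. Neither study alone can achieve an error of smaller order than $\sqrt s\lambda$; for the source, let $f_0\to0$ in (5) with $f_1$ fixed. Together they achieve $\sqrt{s\log\log p/(n_0f_0^2)}$. Gains over both individual samples are known in other transfer models (see Shabanzadeh, Wu and Mondelli, 2026). Here residual shift alone produces one.

- **(Covariate Shift)** Theorem 1 requires no similarity between the designs, while Theorem 2 uses identical designs. Under the conditions of Corollary 1, covariate shift therefore affects only constants.

## 3 Adaptation to an Unknown Source

A small source gives little direct information about its own density or contrast. For one source, Lepski's (1990) method avoids estimating either.

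**Theorem 3.** *Assume (2) and $K=1$, and let $J=\lfloor e^s\wedge p\rfloor$. There is an estimator that may use $s$ and $f_0$, but uses neither $f_1$ nor $h$, such that for every $f_1>0$ and $h\ge0$,*
$$
\inf_{\mathbb P\in\mathcal P}\mathbb P\big[\|\hat\beta-\beta\|\le C\{r(a)+B+2^{-J}\sqrt s\lambda\}\big]\ge1-\alpha .
$$

When $n_1\ge2s$, this estimator attains the minimax rate whenever that rate is at least $2^{-J}$ times the target-only rate.

## 4 Discussion

Three questions remain open. First, Algorithm 1 is not computationally efficient. Attaining (5) for $h=0$, $n_1=2s$ and $f_1\to\infty$ includes sparse recovery from $2s$ nearly noiseless Gaussian measurements, for which we know no polynomial-time method. Second, when only slightly more than $s$ observations are precise, $r(a)/r(-a)$ can be large, and our bounds do not determine the rate. Third, we have not treated many weak sources with $h>\lambda$, or adaptation to several unknown densities.

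## 5 Supplementary Materials

### 5.1 Auxiliary Results

We use two standard facts.

- *Maurey's bound* (Pisier, 1981). For $0<t<h$, the ball $h\mathbb B_1$ contains a $t$-net of itself with log-cardinality at most $Ch^2t^{-2}\log p$. For $t\ge h$, the origin is a net.
- *Sparse packing* (Massart, 2007, Lemma 4.10). For $1\le q\le p^{1-\gamma/2}$, any $\lfloor p/2\rfloor$ coordinates support a set $V_q$ of $q$-sparse unit vectors with pairwise distances at least $2^{-1/2}$ and $\log|V_q|\ge cq\log p$.

**Lemma 1.** *Let $\psi(z)=\frac12\log(1+z^2)$.*

*(i) If $n_k\ge s\log p$ and $-\log(p/s)<a\le\log p$, then $r(a)\le C\sigma_k\sqrt{s\log p/n_k}$. In particular, $r(a)\le C\sqrt s\lambda$.*

*(ii) Suppose $M\ge1$ and $MB\le r<h\wedge\sqrt s\lambda$. Then $\lambda<h\le\sqrt s\,r$ and*
$$
h^2r^{-2}\log p\le M^{-4}n_0f_0^2r^2.
$$
*Moreover, every source with $\rho_k>r$ is weak and has $n_k<n_0f_0^2r^2$.*

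*(iii) For $H\ge1$ and $\xi_H=e^{-2H}/\sqrt{4H}$,*
$$
\psi(z)-\psi(\xi_Hz)\ge\{\psi(z)/2\}\wedge H\ge H(1\wedge\xi_H^2z^2).
$$

*Proof.* (i) At least $n_k-s\ge n_k/2$ observations of study $k$ enter $\Psi$. Hence $\log(1+r(a)^2/\sigma_k^2)\le8s\log p/n_k\le8$, which gives the claim.

(ii) The assumptions force $B=\sqrt{h\lambda}<h$. Thus $\lambda<h\le r^2/(M^2\lambda)$, and the first assertions follow. If $\rho_k>r$, then $n_k\le h^2\rho_k^{-2}\log p<n_0f_0^2r^2$. Dividing by $\sigma_k^2>r^2$ shows that the source is weak.

(iii) If $\psi(z)\le2H$, then $z^2\le2e^{4H}\psi(z)$, so $\xi_H^2z^2\le\psi(z)/(2H)$. Both inequalities follow in this range. For larger $z$, use the fact that $\psi(z)-\psi(\xi_Hz)$ is increasing. ∎

**Lemma 2.** *Under Conditions 1–2 there are constants $A_0\ge1$ and $c_0>0$ such that, in study $k$, the inequality $\|v-u\|\ge A_0\|u-w^{(k)}\|$ implies*
$$
\mathbb Eg(u,v)\le-c_0(1\wedge f_k\|v-u\|).
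$$

*Proof.* We may assume $u\ne v$. Put $U=\bar f_kx^\top(u-w^{(k)})$, $V=\bar f_kx^\top(v-u)$ and $z=\bar f_k\|v-u\|$. The conditional mean of $g$ is $\operatorname{sgn}(V)\{\tau-F_k(U+V/2\mid x)\}$. It is at most $-\kappa^{-1}(|V|/4\wedge1)$ when $|U|\le|V|/4$, and at most $3\kappa(|U|\wedge1)$ otherwise. Therefore
$$
\mathbb Eg\le-\kappa^{-1}\mathbb E(|V|/4\wedge1)+4\kappa\,\mathbb E\big[(|U|\wedge1)\mathbb I\{|U|>|V|/4\}\big].
$$
Since $\mathbb P\{|V|>z/(2\kappa)\}\ge1/2$, the first expectation is at least $(z\wedge1)/(16\kappa)$. The second is at most $\mathbb E|U|\le\kappa z/A_0$. It is also at most
$$
\mathbb P\big(|V|\le zA_0^{-1/2}\big)+\mathbb P\big(|U|>zA_0^{-1/2}/4\big)\le5\kappa A_0^{-1/2}.
$$
Hence it is at most $5\kappa A_0^{-1/2}(z\wedge1)$, and a large $A_0$ proves the lemma. ∎

The next lemma constructs a contrast that imitates noise.

**Lemma 3.** *Let $n_k\le s\log p$ and $0<\varrho\le\rho_k$. There is a probability measure $\mu$ on $\{\delta:\|\delta\|_1\le h,\ \|\delta\|\le\varrho\}$, supported on any prescribed $\lfloor p/2\rfloor$ coordinates, such that*
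$$
\int\|\delta-\delta'\|^{-n}\mu(d\delta')\le(C/\varrho)^n\qquad\text{for all }\delta\in\mathbb R^p,\ n=1,\dots,n_k .
$$

*Proof.* Choose $q=\lceil Cn_k/\log p\rceil\lesssim s$ so that $|V_q|\ge8^{2n_k}$. Let $v_0,v_1,\dots$ be independent and uniform on $V_q$, and let $\mu$ be the law of
$$
\omega\sum_{j\ge0}8^{-j}v_j,\qquad \omega=c\varrho.
$$
Since $\rho_k\sqrt q\le Ch$, both norm constraints hold for small $c$.

Two sequences that first differ at index $j$ give points at distance at least $\omega8^{-j}(2^{-1/2}-2/7)>0.4\,\omega8^{-j}$. Membership in a given ball of radius $0.2\,\omega8^{-j}$ therefore determines $v_0,\dots,v_j$, so the ball has mass at most $8^{-2n_k(j+1)}$. It follows that every ball of radius $t$ has mass at most $1\wedge(5t/\omega)^{2n_k}\le(5t/\omega)^{2n}$. Integrating this bound shows that the integral is at most $2(5/\omega)^n$. ∎

### 5.2 Proof of Theorem 1

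The restart case follows from the case $K=0$, $h=0$ and Lemma 1(i). We may therefore assume that either $h\le r$ or Lemma 1(ii) applies. In both cases $h\le\sqrt s\,r$. In the second case the target is coarse, because $r<\sqrt s\lambda\le\sigma_0$. Put $\zeta=e^{-s}\vee p^{-1}$. Until the last line of the proof, generic constants do not depend on $a$, $A$ or $M$.

**Step 1: coarse studies.** Let $I$ be the sum of $f_k^2$ over all observations used in $T$. Every retained coarse source has $\rho_k\le r$, so $\sigma_k=1/f_k>r$. Lemma 1(ii), Condition 3 and Maurey's bound give
$$
\sum_{i>m}\sigma_{(i)}^{-2}\le CI,\qquad
\sum_{k\text{ coarse, retained}}\log|\mathcal N_k|\le CM^{-4}Ir^2,\qquad
\sum_{k\text{ precise}}\log|\mathcal N_k|\le Cm. \tag{6}
$$
For the first bound, at most $\kappa$ sources were discarded, each weak, and at least half of the target was kept. For the second, a nontrivial coarse net occurs only when $h>r$, and then its source is not weak. The third uses $\sigma_k\ge\rho_k$.

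**Step 2: a good candidate survives.** Let $\theta^0=(b^0,(d_k^0))$ be obtained by rounding $\beta$ to the grid and the contrasts to their nets. Then $\|b^0-\beta\|\le\eta$. The vector $e_k=w_k(\theta^0)-w^{(k)}$ has norm at most $2r$ in every study, and at most $2(\sigma_k\vee\eta)$ in precise studies.

Suppose $m>s$. By Markov's inequality, the event
$$
\sum_{k\text{ precise}}\sum_i\log(1+\bar f_k|\epsilon_i^{(k)}|)\le4\kappa m/\alpha \tag{7}
$$
fails with probability at most $\alpha/4$. Also $\mathbb E\{1+|x^\top e_k|/(\sigma_k\vee\eta)\}\le1+2\kappa$. Apply Markov's inequality to the product of these $m$ independent factors. The sum of their logarithms is then at most $Cm$, except with probability $\alpha\zeta/8$. Since $\log(1+|\cdot|)$ is subadditive, $\theta^0$ survives on these two events if $C_1$ is large.

Call $\theta$ *far* if $\Delta(b-b^0)>Ar$, where $A\ge2A_0$. In every study, $\|w_k(\theta)-w_k(\theta^0)\|\ge\Delta(b-b^0)$. For far $\theta$, Lemma 2 and Hoeffding's inequality give
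$$
\mathbb ET(\theta^0,\theta)\le-c_0Ir,\qquad
\mathbb P\{T(\theta^0,\theta)\ge0\}\le e^{-c_0^2Ir^2/2}. \tag{8}
$$
Let $\mathcal F$ be the event that $\theta^0$ survives and some far survivor has $T(\theta^0,\theta)\ge0$. The next two steps show that $\mathbb P(\mathcal F)\le\alpha\zeta/8$.

**Step 3: the case $m>s$.** Here $\eta=\sigma_{(s+1)}$. Consider candidates with $t<\Delta(b-b^0)\le2t$, where $t=2^jAr$ and $j\ge0$. On any support $S$ of size $s$,
$$
\|b_S-b_S^0\|_1\le2h+2t\sqrt s\le4t\sqrt s.
$$
An $\ell_1$-ball of radius $Q$ contains at most $(2Q+s)^s/s!$ points of $\mathbb Z^s$. Hence there are at most $(p/s)^s(Ct/\eta)^s$ possible vectors $b$.

If $\theta$ and $\theta^0$ both survive, then $v_k=w_k(\theta)-w_k(\theta^0)$ satisfies
$$
\sum_{k\text{ precise}}\sum_i\log\Big(1+\frac{|v_k^\top x_i^{(k)}|}{\sigma_k\vee\eta}\Big)\le2C_1m.
$$
Condition 1 and integration by parts give $\mathbb E(1+|x^\top v|/\sigma)^{-2}\le\kappa\sigma/\|v\|$. By Markov's inequality, the displayed event has probability at most
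$$
C^m(\eta/t)^s\prod_{s<i\le m}(\sigma_{(i)}/t).
$$
It is independent of $T$. By (6) and (8), for large $M$ this shell contributes at most
$$
C_2^m\,(p/s)^s\,e^{-c_0^2Ir^2/4}\prod_{s<i\le m}\frac{\sigma_{(i)}}t \tag{9}
$$
to $\mathbb P(\mathcal F)$. On the other hand, (4), (6) and $r(a)\le r/M$ imply
$$
(p/s)^se^{as}=e^{\Psi(r(a))}\le e^{CIr^2/M^2}\prod_{s<i\le m}\frac{\sqrt2\,r}{\sigma_{(i)}}.
$$
For large $M$, (9) is therefore at most $(C_2e^{-a})^s(\sqrt2C_2r/t)^{m-s}$. Take $A\ge3C_2$. The sum over $j$ is at most $(C_2e^{-a})^s$, which is below $\alpha\zeta/8$ for large $a$.

**Step 4: the case $m\le s$.** Now (4) and (6) give $Ir^2\ge cM^2s\log p$. Fix $(d_k)$. At each observation, $g(w_k(\theta^0),b+d_k)$ is determined by the signs of two affine functions of $b$. On $l\ge s$ observations, $s$-sparse vectors produce at most $\binom ps(Cl/s)^s$ sign patterns. The resulting class thus has VC-subgraph dimension at most $Cs\log p$.

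A class of VC-subgraph dimension $V\ge1$ that is bounded by one has $L_2$ metric entropy at most $CV\log(e/t)$, for $t\le1$, under every probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.7). Apply this with mass $f_k^2/I$ on each observation. Symmetrization and Dudley's integral give, for large $M$,
$$
\mathbb E\sup_b|T(\theta^0,\theta)-\mathbb ET(\theta^0,\theta)|\le C\sqrt{Is\log p}\le c_0Ir/2.
$$
By the bounded differences inequality, the supremum reaches $c_0Ir$ with probability at most $e^{-c_0^2Ir^2/8}$. A union bound over $(d_k)$, together with (6) and (8), gives $\mathbb P(\mathcal F)\le e^{-cM^2s\log p}\le\alpha\zeta/8$.

**Step 5: conclusion.** Suppose $\theta^0$ survives and $\mathcal F$ does not occur. Then $\theta^0$ is an admissible selection, and antisymmetry of $T$ forces $\Delta(\hat b-b^0)\le Ar$. If $h\le r$, this gives $\|\hat b-\beta\|\le(A+3)r$.

If $h>r$, condition on the data used so far. The final net contains a point $u^0$ within $(A+2)r$ of $\beta$. By Lemma 1(ii), its log-cardinality is at most $CM^{-4}n_0f_0^2r^2$, and $n_0f_0^2r^2\ge M^4\log p$. Set $A'=A_0(A+2)$. By Lemma 2 and Hoeffding's inequality, $u^0$ is admissible except with probability $e^{-cM^4\log p}\le\alpha\zeta/8$. Antisymmetry then gives $\|\hat\beta-\beta\|\le(A'+A+2)r$.

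In summary,
$$
\mathbb P\{\text{(7) holds and }\|\hat\beta-\beta\|>Cr\}\le\alpha\zeta/2. \tag{10}
$$
Since (7) fails with probability at most $\alpha/4$, the theorem follows. ∎

### 5.3 Proof of Theorem 2

Take standard Gaussian covariates and independent Gaussian errors with $\tau$-quantile zero. Give the errors standard deviation $\nu_k=c_\tau/f_k$, where $c_\tau$ is the standard normal density at its $\tau$-quantile. After subtracting known constants from the responses, we may treat the errors as centred. Write $\varphi_\nu$ for the $\mathcal N(0,\nu^2)$ density.

**Step 1: the term $B$.** This is the argument of Li, Cai and Li (2022). Assume $h>0$ and put $q=s\wedge\lceil h/\lambda\rceil$. Then $B\sqrt q\le\sqrt2h$ and $B^2\le q\lambda^2$. Let $\beta$ range over $c'BV_q$ and set every source coefficient to zero. For small $c'$ these models belong to $\mathcal P$. Their pairwise Kullback–Leibler divergences are at most $Cc'^2q\log p$. Fano's inequality gives an error of at least $cB$ with probability at least $1-\alpha$.

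**Step 2: reductions.** Let $r=\xi_Hr(-a)$ and $z_i=r/\sigma_{(i)}$, where $a$ and $H$ are large constants. Generic constants below do not depend on them. If $r\le B$, Step 1 suffices. We therefore assume $r>B$ and prove the lower bound $r/2$.

For large $H$, Lemma 1(i) gives $r<\sqrt s\lambda$. Thus either $h\le r$ or Lemma 1(ii) applies with $M=1$, and in both cases $h\le\sqrt s\,r$. Every source with $\rho_k>1/f_k$ has $n_k<s\log p$. Otherwise Lemma 1(i) would give $r\le C\xi_Hh/\sqrt s\le C\xi_Hr$, which is impossible for large $H$.

Call a study *quiet* if $\nu_k<4r$, and put
$$
D=\sum_{k\text{ quiet}}n_k+\sum_{k\text{ not quiet}}n_kr^2/\nu_k^2 .
$$
We claim that
$$
D\le C\sum_{i=1}^N(1\wedge z_i^2). \tag{11}
$$
Studies with $\sigma_k=1/f_k$ or $\sigma_k\le r$ satisfy this bound term by term. Any other study has $\rho_k>r$. By Lemma 1(ii) and Condition 3, there are at most $\kappa$ of these, and each contributes at most $n_k\le n_0f_0^2r^2=n_0(1\wedge f_0^2r^2)$. This proves (11).

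**Step 3: the prior.** In the first half of the coordinates, take $s$ disjoint blocks of size $\ell=\lfloor p/(2s)\rfloor$. Under the prior $\pi$, the vector $\beta$ has one uniformly chosen nonzero coordinate in each block. Its value is uniform on $[r/\sqrt s,2r/\sqrt s]$, and all choices are independent.

Two such vectors whose supports differ in $j$ blocks have squared distance at least $2jr^2/s$. Also, the unit ball of $\mathbb R^s$ has volume at most $(2\pi e/s)^{s/2}$. Hence, for $\beta$ in the support of the prior and $0<t\le1/2$,
$$
\pi\{b:\|b-\beta\|^2\le2tr^2\}\le(Ct)^{s/2}\ell^{-s(1-t)}. \tag{12}
$$

Put $\bar\sigma_k=\sigma_k\wedge r$. For each quiet source with $\rho_k>1/f_k$, independently draw $\delta^{(k)}$ from the measure $\mu_k$ of Lemma 3, with $\varrho=\bar\sigma_k$, on the second half of the coordinates. For every other study, let $\mu_k$ be the point mass at zero. In each quiet study, for all $\delta$, all $u\ge0$ and all integers $0\le n\le n_k$,
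$$
\int(2\nu_k^2+u^2+\|\delta-\delta'\|^2)^{-n/2}\mu_k(d\delta')\le C^n(\bar\sigma_k^2+u^2)^{-n/2}. \tag{13}
$$
For the point mass, this holds because $\nu_k\ge c_\tau\bar\sigma_k$. Otherwise the integral is at most $u^{-n}\wedge(C/\bar\sigma_k)^n$ by Lemma 3.

**Step 4: a reference law.** As in work on all-or-nothing thresholds (Reeves, Xu and Zadik, 2019), we compare the model with pure noise. Under the reference law, responses are independent of the covariates and of each other. They have density $\varphi_r$ in quiet studies and $\varphi_{\nu_k}$ in the others. Let $\Lambda(b)$ be the likelihood ratio of coefficient $b$ against this law, with the contrasts integrated out. Define
$$
Z=\int\Lambda(b)\pi(db),\qquad W=\int_{\|b-\beta\|\le r}\Lambda(b)\pi(db).
$$
Then $W/Z$ is the posterior mass within distance $r$ of the truth. Probabilities below refer to the joint law of parameters and data. With $\alpha'=\alpha^2/4$, a change of measure gives $\mathbb P(Z\le\alpha')\le\alpha'$.

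Let $\mathcal J$ consist of the quiet observations among the first $s$ in the ordering by effective scale, and put $j_0=|\mathcal J|$. Let $G$ be the $j_0\times j_0$ submatrix of the design formed by these rows and the first $j_0$ support coordinates of $\beta$. Define $\mathcal E$ as the event that
$$
\sum_{k\text{ quiet}}\sum_i(y_i^{(k)})^2\le Cr^2\sum_{k\text{ quiet}}n_k,\qquad(\det G)^2\ge c^{j_0}j_0!,
$$
where an empty determinant equals one. Each quiet response has second moment at most $21r^2$. Moreover, $(\det G)^2$ is distributed as a product of independent $\chi_1^2,\dots,\chi_{j_0}^2$ variables, and $\sup_i\mathbb E(\chi_i^2/i)^{-1/4}<\infty$. Markov's inequality thus gives $\mathbb P(\mathcal E^c)\le2\alpha'$ for suitable constants.

On $\mathcal E$, the reciprocal of the reference density of the quiet responses is at most $\prod_{k\text{ quiet}}(Cr)^{n_k}$. Given the true parameters, a quiet observation satisfies
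$$
\mathbb E\varphi_{\nu_k}\{y-x^\top(b+\delta')\}
=\big\{2\pi(2\nu_k^2+\|b-\beta\|^2+\|\delta^{(k)}-\delta'\|^2)\big\}^{-1/2}, \tag{14}
$$
because coefficients and contrasts occupy disjoint coordinates. Any other observation satisfies
$$
\mathbb E\frac{\varphi_{\nu_k}(y-x^\top b)}{\varphi_{\nu_k}(y)}
=\mathbb Ee^{(x^\top b)(x^\top\beta)/\nu_k^2}
\le(1-8r^2/\nu_k^2)^{-1/2}\le e^{8r^2/\nu_k^2}. \tag{15}
$$
Here we used $(x^\top b)(x^\top\beta)\le\{x^\top(b+\beta)\}^2/4$ and $\|b+\beta\|\le4r\le\nu_k$.

**Step 5: posterior mass near the truth.** Put $\Gamma=s\log\ell-\Psi(r)$. By (4) and Lemma 1(iii),
$$
\Gamma\ge s(a-\log4)+H\sum_{i>s}(1\wedge z_i^2)\ge0. \tag{16}
$$
Write $W=W_1+W_2$, where $W_1$ comes from vectors whose support differs from that of $\beta$, and $W_2$ from vectors with the same support.

For $W_1$, consider a shell $tr^2<\|b-\beta\|^2\le2tr^2$, where $t\in\{1/2,1/4,\dots\}$. At most $s$ shells are needed, since $\|b-\beta\|^2\ge2r^2/s$. By (13)–(15), the conditional mean of $\Lambda(b)\mathbb I_{\mathcal E}$ on this shell is at most
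$$
e^{CD}\prod_{k\text{ quiet}}\Big(\frac{r^2}{\bar\sigma_k^2+tr^2}\Big)^{n_k/2}
\le e^{CD}\prod_{i=1}^N\Big(\frac{1+z_i^2}{1+tz_i^2}\Big)^{1/2}
\le e^{CD}\,t^{-s/2}e^{(1-t)\Psi(r)}.
$$
The last step bounds each of the first $s$ factors by $t^{-1/2}$ and uses $1+tz^2\ge(1+z^2)^t$ for the others. Multiplication by (12) cancels the powers of $t$. Summing over shells gives
$$
\mathbb E(W_1\mathbb I_{\mathcal E})\le e^{C(D+s)-\Gamma/2}.
$$

For $W_2$, the correct support has prior probability $\ell^{-s}$. Bound the reciprocal reference density as above, and then retain only the determinant part of $\mathcal E$. Next take expectations over the observations outside $\mathcal J$, using (14) and (15), and drop $\|b-\beta\|^2$ from (14). The resulting factors do not depend on $b$.

For fixed candidate contrasts, integrate the $j_0$ remaining Gaussian densities over the first $j_0$ nonzero values of $b$. A linear change of variables bounds this integral by
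$$
(\sqrt s/r)^{j_0}|\det G|^{-1}\le C^sr^{-j_0},
$$
since $s^{j_0}/j_0!\le e^s$. The factor $r^{-j_0}$ cancels the powers of $r$ from the reference density on $\mathcal J$. Finally, integrate the contrasts using (13) with $u=0$. Each quiet observation outside $\mathcal J$ has index $i>s$ and contributes at most $Cr/\bar\sigma_k\le C(1+z_i^2)^{1/2}$. Therefore
$$
\mathbb E(W_2\mathbb I_{\mathcal E})\le e^{C(D+s)}\ell^{-s}e^{\Psi(r)}=e^{C(D+s)-\Gamma}.
$$

By (11) and (16), large $a$ and $H$ ensure $\mathbb E(W\mathbb I_{\mathcal E})\le\alpha'^2$. Since $W/Z\le1$, it follows that $\mathbb E(W/Z)\le4\alpha'=\alpha^2$.

For any estimator $\tilde\beta$, let $Q$ be the posterior mass of the ball of radius $r/2$ around it. Two independent posterior draws that both fall in this ball are within distance $r$ of each other. Hence
$$
\mathbb P(\|\tilde\beta-\beta\|\le r/2)^2=(\mathbb EQ)^2\le\mathbb EQ^2\le\mathbb E(W/Z)\le\alpha^2 .
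$$
The prior is supported on $\mathcal P$, so the theorem follows. ∎

### 5.4 Proofs of the Corollaries and Theorem 3

*Proof of Corollary 1.* Take $a$ large enough for both theorems. Let $H\ge1\vee4a\vee\log\kappa$ and $z_i=r(a)/\sigma_{(i)}$. If $\psi(z_{s+1})\le2H$, Lemma 1(iii) gives
$$
\Psi(r(a))-\Psi(\xi_Hr(a))\ge\Psi(r(a))/2\ge2as
$$
for large $p$. Otherwise $\psi(z_i)\ge2H-\log\kappa\ge H$ for $s<i\le2s$, and the same difference is at least $sH/2\ge2as$. In both cases $\xi_Hr(a)\le r(-a)\le r(0)\le r(a)$, which proves the first claim.

If every $n_k\ge s\log p$, Lemma 1(i) gives $r(0)\le C\sigma_{(1)}$. Hence $r(0)^2\asymp s\log p/\sum_kn_k\sigma_k^{-2}$. This is the stated expression unless some $\rho_k>1/f_k$. In that case Lemma 1(i) gives $r(0)\lesssim(h/\sqrt s)\wedge\sqrt s\lambda\le B$, and both expressions for the rate are of order $B$. ∎

*Proof of Corollary 2.* Corollary 1 applies. Put $I_0=n_0f_0^2$ and $n'=n_1-s\asymp n_1$. If $\sigma_1>\sigma_0$, then $\Psi(r)\le I_0r^2$, so $r(0)\asymp\sqrt s\lambda$. This agrees with (5), because $I_0\sigma_1^2\ge n_1$.

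Otherwise put $z=I_0r(0)^2/n'$, $w=I_0\sigma_1^2/n'$ and $P=(p/s)^{2s/n'}\ge e^{2\gamma}$. Since $f_0r(0)\le C$, equation (4) reads
$$
(1+z/w)e^{\vartheta z}=P\qquad\text{for some }\vartheta\in[c,1].
$$
Thus $\vartheta z\le\log P$ and $e^{\vartheta z}-1\le ze^{\vartheta z}\le wP$. Conversely, either $z\ge\frac12\log P$, or $1+z/w\ge\sqrt P\ge e^\gamma$. In the latter case $e^{2z}-1\ge ze^z\ge cwP$. Hence $z\asymp\log P\wedge\log(1+wP)$. Since $wP=I_0R^2/n'$, this gives (5). ∎

*Proof of Theorem 3.* Let $r_{\rm tar}\asymp\sqrt s\lambda$ be the value of $r(a)$ for the target alone. Put $t_j=2^{-j}(r_{\rm tar}\wedge\sqrt s\lambda)$ for $0\le j<J$.

The quantity $r(a)$ is continuous and nondecreasing in $\sigma_1$, with limit $r_{\rm tar}$. Both $\rho_1$ and $B$ are continuous and nondecreasing in $h$. For $j\ge1$, the set of pairs $(f_1,h)$ with $r(a)\vee B\le t_j$ is therefore either empty or a rectangle $\{f_1\ge f^{[j]},\ h\le h^{[j]}\}$. For each nonempty rectangle, let $\hat\beta_j$ be Algorithm 1 run with $(f^{[j]},h^{[j]})$. Let $\hat\beta_0$ be its target-only version.

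Let $j^*$ be the largest index whose rectangle contains the true pair, or zero if there is none. The class $\mathcal P$ grows when $f_1$ decreases or $h$ increases, so (10) applies to every $j\le j^*$. With probability at least $1-\alpha/2$, the analogue of (7) holds in each of the two studies separately, and this implies (7) for every run. Since $J\zeta\le1$, with probability at least $1-\alpha$ we have $\|\hat\beta_j-\beta\|\le C_*t_j$ for all $j\le j^*$.

Return $\hat\beta_{\hat\jmath}$, where $\hat\jmath$ is the largest index such that $\|\hat\beta_{\hat\jmath}-\hat\beta_i\|\le2C_*t_i$ for all $i\le\hat\jmath$. On the event above, $\hat\jmath\ge j^*$ and the error is at most $3C_*t_{j^*}$. Finally, either $j^*=J-1$ or $t_{j^*}<2\{r(a)\vee B\}$. ∎
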